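# On the Price of Leaving the Quotient Space in Probabilistic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loading matrix of probabilistic principal component analysis (PPCA) is identified only up to rotation, so its estimation is naturally studied in a quotient space. Reported loadings, however, are one representative, selected by a convention. We ask how accurately loadings can be estimated under the best of all conventions.

Suppose there are $p$ variables, $n$ observations and $q$ factors with variances $\lambda_1\ge\dots\ge\lambda_q$. The optimal worst-case squared error tends to $\lambda_1+\dots+\lambda_{\min(q,p-q)}$. For $p\ge2q$ the zero matrix is minimax under every convention and for every $n$. For a uniformly oriented model, the optimal probability of a squared error above $t$ has order $n^{-c(t)/2}$, where $c$ is an explicit step function whose values are codimensions of Schubert varieties. The optimal mean squared error is asymptotic to $\mathsf K/\sqrt n$, against $O(1/n)$ in the quotient. The constant $\mathsf K$ solves a least-area problem, and we evaluate it up to a factor $1+O(1/(p-q))$, uniformly in all other parameters.

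## 1 Introduction

Users of principal component analysis often want to read the loadings, which say how each variable depends on each factor. The PPCA model of Tipping and Bishop (1999) makes these a statistical parameter. An observation is $x=Wz+\varepsilon$, where $W$ is a $p\times q$ matrix and $z\sim\mathcal N(0,I_q)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_p)$ are independent. The law of $x$ is unchanged when $W$ is replaced by $WR$ with $R$ orthogonal.

Datta and Chakrabarty (2023) respond by formulating the consistency of maximum likelihood in a quotient space, and they describe recovery up to equivalence as the best achievable outcome. They also note that practitioners usually set $R=I_q$. A rule of this kind, which we call a *normalization*, selects one matrix from each class. The selected matrix is a function of the law of the data, so non-identifiability no longer prevents its estimation. This raises a question.

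> If we may choose any normalization whatsoever, how much accuracy is lost by leaving the quotient space?

*Our answer has three parts.* We find the exact worst-case cost (Theorem 5.1), the exact polynomial order of the probability of a large error (Theorem 5.2), and the first-order asymptotics of the average cost (Theorem 5.3). The last result comes with a nearly optimal rule: align the $q-1$ strongest factors with a reference matrix, and take the sign of the weakest from a random linear combination of the $q\times q$ minors. For distinct $\lambda_i$, the convention $R=I_q$ is worse than optimal by a factor of at least $\sqrt{2q/\pi}$, however its signs are chosen.

*Plan of the paper.* Section 2 reviews earlier work and Section 3 defines the risks. Section 4 supplies geometric background. The results are stated in Section 5 and deduced in Section 6 from the lemmas of Section 7. Sections 8 and 9 discuss their scope. The appendix treats $R=I_q$ and proves the lemmas.

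## 2 Background and Previous Work

Identifying restrictions on loadings go back at least to Anderson and Rubin (1956). Hamilton et al. (2007) and Chan et al. (2018) show that particular normalizations distort inference near the parameters where they break down. Pötscher (2002) bounds from below the risk of estimating a given discontinuous functional. For eigenprojections, which need no normalization, Wahl (2022) proves lower bounds in the fixed-spectrum, rotation-invariant setting that we use.

The closest work is topological. Ellis (2004, 2013) shows that factor analysis and other data-analytic maps must have singularities, and bounds the dimension and measure of singular sets from below. Dym et al. (2024) prove that no continuous normalization exists for the action of $O(q)$ when $p>q$. Sverdlov et al. (2026) show that such discontinuities can worsen covering-number bounds on generalization. To our knowledge, the risk optimized over all normalizations has not been determined. We give matching upper and lower bounds for it.

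Several tools are borrowed. Lemma 7.1 is a mod 2 degeneracy-locus argument using the resolution of Kempf and Laksov (1974). The case needed for Theorem 5.1 also follows from the Borsuk–Ulam theorem for Stiefel manifolds (Fadell and Husseini, 1988; Chan et al., 2020). Retraction away from a dual skeleton is familiar from Hardt and Lin (1987). Recovering perimeter from small translations follows Bourgain et al. (2001) and Ponce (2004). Our random sign rule is hyperplane rounding (Goemans and Williamson, 1995) in Plücker coordinates.

## 3 Problem Statement

**Notation.** Fix $1\le q<p$ and put $m=p-q$ and $k=\min(q,m)$. The norm $\|\cdot\|$ is the Frobenius norm, and $\operatorname{dist}$ is the associated distance. Let $G=O(p)$, with Haar probability measure $dg$. The columns of $g\in G$ are $u_1,\dots,u_p$, and $U_g=(u_1,\dots,u_q)$. The letter $\kappa$ denotes constants that do not depend on $n$ and may change between lines.

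**The PPCA model.** Fix $\sigma^2>0$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, where $\lambda_1\ge\dots\ge\lambda_q>0$. We treat these as known, which only strengthens the lower bounds. The quotient of the loading matrices with this spectrum by $W\sim WR$ is the compact manifold
$$\mathcal Q=\{\Sigma_g:g\in G\},\qquad \Sigma_g=U_g\Lambda U_g^T+\sigma^2I_p.$$
Let $\mu$ be the image of $dg$ on $\mathcal Q$, and write $\Sigma_0=\Sigma_{I_p}$. The class over $\Sigma=\Sigma_g$ is
$$C_\Sigma=\{W:WW^T+\sigma^2I_p=\Sigma\}=\{U_g\Lambda^{1/2}R:R\in O(q)\}.$$
Under $\mathbb P_\Sigma$ we observe independent $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$.

**Definition 3.1.** A *normalization* is a Borel map $s:\mathcal Q\to\mathbb R^{p\times q}$ with $s(\Sigma)\in C_\Sigma$. Its worst-case, tail and average risks are
$$\mathsf M_n(s)=\inf_{\widehat W}\sup_{\Sigma}\mathbb E_\Sigma\|\widehat W-s(\Sigma)\|^2,$$
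$$\mathsf T_n(s,t)=\inf_{\widehat W}\int\mathbb P_\Sigma\big(\|\widehat W-s(\Sigma)\|^2>t\big)\,d\mu,\qquad \mathsf B_n(s)=\inf_{\widehat W}\int\mathbb E_\Sigma\|\widehat W-s(\Sigma)\|^2\,d\mu.$$
The infima run over all estimators with values in $\mathbb R^{p\times q}$.

Let $\widehat U$ contain the top $q$ eigenvectors of $S_n=n^{-1}\sum x_ix_i^T$, and put $\widehat\Sigma=\widehat U\Lambda\widehat U^T+\sigma^2I_p$. We use three standard facts.

* **(F1)** The matrix $\widehat\Sigma$ is a nearest point of $\mathcal Q$ to $S_n$, so $\|\widehat\Sigma-\Sigma\|\le2\|S_n-\Sigma\|$. For $n\ge p$ the law of $\|\widehat\Sigma-\Sigma\|$ does not depend on $\Sigma$. Its $j$th moment is $O(n^{-j/2})$, and it exceeds a fixed positive level with exponentially small probability.
* **(F2)** By Pinsker's inequality, $\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\Sigma'})\le\kappa\sqrt n\,\|\Sigma-\Sigma'\|$.
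* **(F3)** Since $g\mapsto\Sigma_g$ has smooth local sections, the Hausdorff distance between $C_\Sigma$ and $C_{\Sigma'}$ is at most $\kappa\|\Sigma-\Sigma'\|$.

In the quotient, therefore, the squared risk is uniformly $O(1/n)$ and large errors are exponentially rare.

## 4 A primer on flags and orientations

### 4.1 Schubert cells and skeleta

All homology has coefficients in $\mathbb Z/2$. Let $F=G/\{\pm1\}^p$ be the manifold of complete flags $x=(E_1\subset\dots\subset E_p)$, where $E_j=\operatorname{span}(u_1,\dots,u_j)$. Each flag determines a point $\Sigma_x\in\mathcal Q$.

**Theorem 4.1** (Ehresmann, 1937; see also Kocherlakota, 1995). *Fix a reference flag. The orbits on $F$ of its stabilizer in $GL_p(\mathbb R)$, called Schubert cells, form a CW decomposition whose boundary maps vanish mod 2. Hence the homology of every subcomplex injects into that of $F$.*

We also use the fact that the zero sets of two transversal sections of a vector bundle over a closed manifold are homologous mod 2.

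Every closed Riemannian manifold $\mathcal X$ has a smooth, hence bi-Lipschitz, triangulation (Munkres, 1966). Let $N$ be its $(c-1)$-skeleton, and express $x\in\mathcal X$ in the coordinates of the barycentric subdivision. Let $w(x)$ be the total weight on vertices lying in $N$. If $w(x)>0$, keep only these weights and divide by $w(x)$ to obtain a point $\rho(x)\in N$.

The function $w$ is Lipschitz, and each top simplex of the subdivision has exactly $c$ vertices in $N$. Consequently
$$\operatorname{vol}\{w\le u\}\le\kappa u^c,\qquad \operatorname{dist}(\rho(x),\rho(x'))\le\kappa\,\frac{\operatorname{dist}(x,x')}{w(x)}.\tag{4.1}$$
Moreover, $\mathcal X\setminus N$ deformation retracts onto $\{w=0\}$, a complex of dimension $\dim\mathcal X-c$.

### 4.2 Orientations and their perimeter

Let $\ell_1\ge\dots\ge\ell_p$ be the diagonal entries of $\Sigma_0$. For $z\in\mathbb R^d$, indexed by the pairs $i<j$ with $\ell_i\ne\ell_j$, put
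$$X(z)=\sum z_{ij}\frac{\sqrt{\ell_i\ell_j}}{\ell_i-\ell_j}(e_je_i^T-e_ie_j^T),\qquad h_n(z)=e^{X(z)/\sqrt n}.$$
The $(i,j)$ entry of $\Sigma_{\exp X(z)}$ is $\sqrt{\ell_i\ell_j}\,z_{ij}+O(|z|^2)$. Thus $z$ is a chart of $\mathcal Q$ near $\Sigma_0$ in which the Fisher information at $0$ is $I_d$. For $i\le q<j$, the coefficient in $X(z)$ equals $\sqrt{v_i}$, where
$$v_i=\sigma^2(\lambda_i+\sigma^2)/\lambda_i^2.$$

Let $H\subset G$ be the stabilizer of $\Sigma_0$. For $h\in H$, let $\chi(h)=\pm1$ be the determinant of its upper left $q\times q$ block.

**Definition 4.2.** An *orientation* is a Borel map $f:G\to\{\pm1\}$ with $f(gh)=\chi(h)f(g)$ for $h\in H$. A normalization $s$ induces the orientation $f_s(g)=\operatorname{sign}\det(U_g^Ts(\Sigma_g))$.

For $f\in L^1(G)$ and $Z\sim\mathcal N(0,I_d)$, define
$$\omega_f(h)=\int|f(gh)-f(g)|\,dg,\qquad V_f(z)=\sup_{t>0}\frac{\omega_f(e^{tX(z)})}{t},\qquad \operatorname{Per}(f)=\sqrt{\tfrac\pi2}\,\mathbb EV_f(Z).$$
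The function $\omega_f$ is continuous, subadditive and invariant under inversion. By the Lie product formula, $V_f$ is a seminorm with values in $[0,\infty]$. If $\operatorname{Per}(f)<\infty$, then $V_f$ is finite on a subspace of full measure, so it is finite and Lipschitz everywhere.

For intuition, suppose an orientation flips across a smooth hypersurface of $\mathcal Q$. Its perimeter is then twice the area of that hypersurface divided by the volume of $\mathcal Q$, both in the Fisher metric.

## 5 Theoretical Results

Put $\lambda^*=\lambda_1+\dots+\lambda_k$.

**Theorem 5.1 (Worst case).** *For every normalization $s$ and every $n$, we have $\mathsf M_n(s)\ge\lambda^*$. If the top $q\times q$ block of $s(\Sigma)$ is always symmetric positive semidefinite, then $\mathsf M_n(s)\to\lambda^*$.*

Such a normalization exists by the polar decomposition. When $p\ge2q$ we have $\lambda^*=\|s(\Sigma)\|^2$, so the estimator $\widehat W=0$ is exactly minimax.

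Next we ask how often errors of a given size occur. Call $J=\{j_1<\dots<j_r\}\subset\{1,\dots,q\}$ *admissible* if $1\le r\le m$, and set
$$\lambda(J)=\sum_{a=1}^r\lambda_{j_a},\qquad c(J)=\sum_{a=1}^r(q-j_a+a).$$
For $0<t<\lambda^*$ let
$$c(t)=\min\{c(J):J\text{ admissible},\ \lambda(J)>t\}.$$

**Theorem 5.2 (Large errors).** *If $t\in(0,\lambda^*)$ is not one of the finitely many jumps of $c$, then*
$$\inf_s\mathsf T_n(s,t)\asymp n^{-c(t)/2}.$$
*This order is attained by a normalization that does not depend on $n$. For $t>\lambda^*$ the infimum is exponentially small in $n$.*

If all $\lambda_i$ equal $\lambda$, then $c(t)=\lceil t/\lambda\rceil^2$ between jumps. For $\Lambda=\operatorname{diag}(4,2,1)$ and $p\ge6$ the orders are as follows.

| $t$ | $(0,1)$ | $(1,2)$ | $(2,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| $\inf_s\mathsf T_n(s,t)$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ | $n^{-5/2}$ | $n^{-3}$ | $n^{-9/2}$ |

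**Theorem 5.3 (Average case).** *There is an orientation of least perimeter, and*
$$\lim_{n\to\infty}\sqrt n\,\inf_s\mathsf B_n(s)=\mathsf K:=\frac{2\lambda_q}{\sqrt\pi}\min_f\operatorname{Per}(f).$$
*One normalization, independent of $n$, attains this limit. Moreover,*
$$\mathsf K=\frac{2\sqrt2}{\pi}\,\lambda_q\sqrt{(p-q-\vartheta)\sum_{i=1}^q\frac{\sigma^2(\lambda_i+\sigma^2)}{\lambda_i^2}}\qquad\text{for some }\vartheta\in[0,\tfrac12].$$

The formula determines $\mathsf K$ to within one percent once $p-q\ge26$, for every $q$, $\Lambda$ and $\sigma^2$.

Finally, recall the Tipping–Bishop maximum likelihood estimator $\widehat U(\Delta_q-\widehat\sigma^2I_q)^{1/2}R$. Here $\Delta_q$ holds the top $q$ eigenvalues of $S_n$, and $\widehat\sigma^2$ is the mean of the others.

**Corollary 5.4.** *Let $s$ be the optimal normalization constructed in the proof of Theorem 5.3, and choose $R$ so that $s(\widehat\Sigma)=\widehat U\Lambda^{1/2}R$. The resulting maximum likelihood estimator of $s(\Sigma)$ has average squared error $(\sqrt2\,\mathsf K+o(1))/\sqrt n$.*

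## 6 Proof of theoretical results

**Proof of Theorem 5.1.** Projecting an estimator onto the ball of radius $\sqrt{\operatorname{tr}\Lambda}$ does not increase its loss, so we may assume that $\widehat W$ is bounded. By (F2), $b(\Sigma)=\mathbb E_\Sigma\widehat W$ is continuous. Jensen's inequality gives
$$\mathbb E_\Sigma\|\widehat W-s(\Sigma)\|^2\ge\operatorname{dist}(b(\Sigma),C_\Sigma)^2.$$
By Lemma 7.1 with $J=\{1,\dots,k\}$, the right side is at least $\lambda^*$ somewhere. It is also continuous, so discarding a null set of parameters would not change the bound.

For the second claim, let $A=\Sigma-\sigma^2I_p$. The top block of $s(\Sigma)$ is the square root of the upper left block of $A$, and so is continuous in $\Sigma$. Estimate it by substituting $\widehat\Sigma$. By (F1), the mean squared error tends to zero uniformly. Estimate the other $m$ rows by zero. This costs $\sum_{i>q}A_{ii}$, which is at most $\lambda^*$ by Ky Fan's inequality. ∎

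**Proof of Theorem 5.2.** For $t>\lambda^*$, use the estimator just described and (F1). Now let $t<\lambda^*$ and $c=c(t)$. Note that $c\le kq\le\dim\mathcal Q$.

*Lower bound.* Choose an admissible $J$ with $\lambda(J)>t$ and $c(J)=c$. Put $\alpha=1/(3c+3)$. Given $s$ and $\widehat W$, call $\Sigma$ *bad* if
$$\mathbb P_\Sigma\big(\|\widehat W-s(\Sigma)\|^2>t\big)\ge\alpha.$$
Let $N$ be the $c$-skeleton of a smooth triangulation of $F$. Subdivide it edgewise (Edelsbrunner and Grayson, 2000) into simplices of diameter at most $\delta/\sqrt n$, using at most $\kappa n^{c/2}$ vertices. By (F2), we can fix $\delta$ so that the laws at two points of one simplex are within total variation $\alpha$.

Suppose no vertex is bad, and consider a simplex $\tau$. Under the law at one of its vertices, each event $\{\|\widehat W-s(\Sigma_x)\|^2>t\}$, for $x$ a vertex of $\tau$, has probability below $2\alpha$. There are at most $c+1$ such events, so some data set avoids them all. The corresponding value $b_\tau$ of $\widehat W$ lies within $\sqrt t$ of $s(\Sigma_x)$ for every vertex $x$ of $\tau$.

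Define $b$ to equal $b_\tau$ at the barycentre of $\tau$, and extend it linearly over the barycentric subdivision. A simplex of that subdivision corresponds to a chain $\tau_0\subset\dots\subset\tau_j$. If $x_0$ is a vertex of $\tau_0$, all the $b_{\tau_i}$ lie in the ball of radius $\sqrt t$ about $s(\Sigma_{x_0})$. Convexity and (F3) give
$$\operatorname{dist}(b(x),C_{\Sigma_x})\le\sqrt t+\kappa n^{-1/2}\qquad(x\in N).$$
This contradicts Lemma 7.1 once $n$ exceeds a threshold independent of $s$ and $\widehat W$.

The same argument applies to every translate $gN$, with the same constants. So every $gN$ has a bad vertex. Integrating over $g$ gives $1\le\kappa n^{c/2}\mu(\text{bad})$, and therefore $\mathsf T_n(s,t)\ge\alpha n^{-c/2}/\kappa$.

*Upper bound.* Since $t$ is not a jump, every admissible $J$ with $\lambda(J)\ge t$ has $c(J)\ge c$. Let $N$ now be the $(c-1)$-skeleton of a smooth triangulation of $\mathcal Q$. Lemma 7.2 provides $t'<t$ and a continuous $b$ on $N$ with $\operatorname{dist}(b(\Sigma),C_\Sigma)^2\le t'$.

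Let $\mathcal Y$ be the compact set of pairs $(\Sigma,\Sigma')\in\mathcal Q\times N$ that lie in a common closed simplex. Its two projections to $\mathcal Q$ are homotopic along segments. The map $(g,\Sigma')\mapsto(g\Sigma'g^T,\Sigma')$ is a fibre bundle over $\mathcal Q^2$. Lifting the homotopy, starting from $g=I_p$, gives a continuous $g:\mathcal Y\to G$ with $g\Sigma'g^T=\Sigma$.

For $w(\Sigma)>0$ put
$$\tilde b(\Sigma)=g(\Sigma,\rho(\Sigma))\,b(\rho(\Sigma)),$$
and put $\tilde b=0$ on the remaining null set. Let $s(\Sigma)$ be a Borel choice of a nearest point of $C_\Sigma$ to $\tilde b(\Sigma)$. Since $C_{g\Sigma'g^T}=gC_{\Sigma'}$, we have $\|\tilde b-s\|^2\le t'$ wherever $w>0$.

By (4.1) and uniform continuity on $\mathcal Y$, there is $\delta>0$ such that $\|\widehat\Sigma-\Sigma\|<\delta w(\Sigma)$ implies
$$w(\widehat\Sigma)>0\quad\text{and}\quad\|\tilde b(\widehat\Sigma)-\tilde b(\Sigma)\|\le\sqrt t-\sqrt{t'}.$$
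Take $\widehat W=\tilde b(\widehat\Sigma)$ and draw $\Sigma$ from $\mu$. By (F1), $\|\widehat\Sigma-\Sigma\|$ is independent of $\Sigma$. Hence
$$\mathsf T_n(s,t)\le\mathbb P\big(w(\Sigma)\le\|\widehat\Sigma-\Sigma\|/\delta\big)\le\kappa\,\mathbb E\|\widehat\Sigma-\Sigma\|^c=O(n^{-c/2}).\qquad∎$$

**Proof of Theorem 5.3.** Put
$$D_s(h)=\int\|s(\Sigma_{gh})-s(\Sigma_g)\|^2\,dg.$$
Write $s(\Sigma_g)=U_g\Lambda^{1/2}R$ and $s(\Sigma_{gh})=U_{gh}\Lambda^{1/2}R'$. If $f_s(gh)\ne f_s(g)$, then $R^TR'$ has determinant $-1$ and hence an eigenvalue $-1$. In that case $\|\Lambda^{1/2}(R-R')\|\ge2\sqrt{\lambda_q}$. Such $g$ have measure $\omega_{f_s}(h)/2$, so every normalization satisfies
$$D_s(h)\ge\tfrac12\big(2\sqrt{\lambda_q}-\sqrt{\lambda_1}\,\|h-I_p\|\big)_+^2\,\omega_{f_s}(h).\tag{6.1}$$

*Upper bound.* Let $f$ be an orientation of finite perimeter, which exists by Lemma 7.6(b). Let $s$ be given by Lemma 7.5. We claim that if $Y_n\to Y$ in law with bounded second moments, then
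$$\sqrt n\,\mathbb ED_s(h_n(Y_n))\to2\lambda_q\,\mathbb EV_f(Y).\tag{6.2}$$
By Lemma 7.5 and Minkowski's inequality, the square root of the left side is at most $(2\lambda_q\mathbb EV_f(Y_n))^{1/2}+O(n^{-1/8})$. Uniform integrability gives $\mathbb EV_f(Y_n)\to\mathbb EV_f(Y)$. For the reverse inequality, realize the convergence almost surely and apply (6.1), Lemma 7.4(a) and Fatou's lemma.

Lemma 7.3 and (6.2) now give
$$\sqrt n\,\mathsf B_n(s)\to\lambda_q\,\mathbb EV_f(\sqrt2Z)=\frac{2\lambda_q}{\sqrt\pi}\operatorname{Per}(f).\tag{6.3}$$

*Lower bound.* Choose $s_n$ with $\mathsf B_n(s_n)\le\inf_s\mathsf B_n(s)+1/n$. Pass to a subsequence along which $\sqrt n\,\mathsf B_n(s_n)$ tends to its lower limit $L$. By (6.3), $L$ is finite.

Lemma 7.3 and (6.1) verify the hypothesis of Lemma 7.4(b). Along a further subsequence, $f_{s_n}$ therefore converges in $L^1$ to an orientation $f^*$. We may also assume that the densities of the absolutely continuous parts of the laws of $Z_n$ converge almost everywhere to the density of $\sqrt2Z$. Then (6.1), Lemma 7.4(a) and Fatou's lemma give
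$$L\ge\frac{2\lambda_q}{\sqrt\pi}\operatorname{Per}(f^*).$$
Comparison with (6.3) shows that $f^*$ has least perimeter and that the limit exists. The normalization that Lemma 7.5 builds from $f^*$ attains it.

*The constant.* Let $\gamma_m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. An orientation depends only on $U_g$ and is odd in each of $u_1,\dots,u_q$. So Lemma 7.6 gives
$$\gamma_m\le\frac{\min_f\operatorname{Per}(f)}{\sqrt{(2/\pi)\sum_iv_i}}\le\sqrt m.$$
Since $\gamma_{m+2}=\gamma_m(m+1)/m$, the ratio $\gamma_m^2/(m-\frac12)$ decreases when $m$ increases by two. It tends to one, so $\gamma_m^2\ge m-\frac12$. ∎

**Proof of Corollary 5.4.** Under $\Sigma_0$, the matrix $\widehat\Sigma$ lies in the chart except with exponentially small probability. Its coordinates are $(S_n)_{ij}/\sqrt{\ell_i\ell_j}+O_{\mathbb P}(1/n)$. Multiplied by $\sqrt n$, they converge in law to $Z$, with bounded second moments by (F1). By equivariance and (6.2),
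$$\sqrt n\int\mathbb E_\Sigma\|s(\widehat\Sigma)-s(\Sigma)\|^2\,d\mu\to2\lambda_q\,\mathbb EV_{f^*}(Z)=\sqrt2\,\mathsf K.$$
By Weyl's inequality, the maximum likelihood estimator is within $\kappa\|S_n-\Sigma\|$ of $s(\widehat\Sigma)$. This difference has mean square $O(1/n)$ and does not affect the limit. ∎

## 7 Auxiliary Lemmas

The first two lemmas determine how closely a continuous map can follow the classes $C_\Sigma$ over a complex of given dimension. All proofs are in the appendix.

**Lemma 7.1.** *Let $J$ be admissible, and let $N$ be the $c(J)$-skeleton of a smooth triangulation of $F$. For every continuous $b:N\to\mathbb R^{p\times q}$ there is $x\in N$ with $\operatorname{dist}(b(x),C_{\Sigma_x})^2\ge\lambda(J)$.*

**Lemma 7.2.** *Let $t>0$, and suppose that $c(J)\ge c$ for every admissible $J$ with $\lambda(J)\ge t$. On the $(c-1)$-skeleton $N$ of a smooth triangulation of $\mathcal Q$ there is a continuous $b$ with $\max_N\operatorname{dist}(b(\Sigma),C_\Sigma)^2<t$.*

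The remaining lemmas relate average risk to perimeter.

**Lemma 7.3.** *There are random vectors $Z_n$ with bounded second moments, converging to $\mathcal N(0,2I_d)$ in total variation, such that uniformly in $s$,*
$$\mathsf B_n(s)=\tfrac12\,\mathbb ED_s(h_n(Z_n))+O(1/n).$$

**Lemma 7.4.** *The following hold along any subsequence of the integers.*

*(a) If $f_n\to f$ in $L^1(G)$ and $z_n\to z$, then $\liminf\sqrt n\,\omega_{f_n}(h_n(z_n))\ge V_f(z)$.*

*(b) If orientations $f_n$ satisfy $\mathbb E[\omega_{f_n}(h_n(Z_n))\mathbf 1_{|Z_n|\le1}]=O(n^{-1/2})$, then a further subsequence converges in $L^1$ to an orientation.*

**Lemma 7.5.** *For every orientation $f$ there is a normalization $s$ with $f_s=f$ almost everywhere and*
$$\sqrt{D_s(h)}\le\sqrt{2\lambda_q\,\omega_f(h)}+\kappa\|h-I_p\|^{3/4}\qquad(h\in G).$$

**Lemma 7.6.** *(a) Suppose a Borel map $f:G\to\{\pm1\}$ depends only on $U_g$ and is odd in $u_i$ for each $i\in S\subset\{1,\dots,q\}$. Then $\operatorname{Per}(f)\ge\gamma_m\sqrt{(2/\pi)\sum_{i\in S}v_i}$.*

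*(b) Let $f_\xi(g)$ be the sign of the linear combination of all $q\times q$ minors of $U_g$ with independent standard Gaussian coefficients $\xi$. Almost surely $f_\xi$ agrees almost everywhere with an orientation, and $\mathbb E\operatorname{Per}(f_\xi)\le\sqrt{(2m/\pi)\sum_{i\le q}v_i}$.*

## 8 Limitations and Broader Impact

The dimension and the spectrum are fixed as $n$ grows. Our risks are uniform or averaged, so they do not contradict the usual rate at a fixed parameter near which the normalization is smooth. Theorem 5.2 leaves out finitely many values of $t$, and its normalization depends on $t$. We have not found $\vartheta$ in closed form in general.

In applications, the results matter when loadings are compared across samples. Under any convention, large differences can occur even when the fitted covariances nearly agree.

## 9 Conclusion

A normalization makes the PPCA loadings identifiable, but no normalization retains the accuracy available in the quotient space. The worst-case cost is the total variance of the $\min(q,p-q)$ strongest factors. Errors of intermediate size occur at rates set by Schubert codimensions. The average cost comes from reflecting the weakest factor across a hypersurface of least area.

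## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, vol. 5.

Bourgain, J., Brezis, H. and Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*. IOS Press.

Chan, J., Leon-Gonzalez, R. and Strachan, R. W. (2018). Invariant inference and efficient computation in the static factor model. *J. Amer. Statist. Assoc.* 113.

Chan, Y. H., Chen, S., Frick, F. and Hull, J. T. (2020). Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. *Topol. Methods Nonlinear Anal.* 55.

Datta, A. and Chakrabarty, S. (2023). On the consistency of maximum likelihood estimation of probabilistic principal component analysis. *NeurIPS*. arXiv:2311.05046.

Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*. arXiv:2402.16077.

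Edelsbrunner, H. and Grayson, D. R. (2000). Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24.

Ehresmann, C. (1937). Sur la topologie de certaines variétés algébriques réelles. *J. Math. Pures Appl.* 16.

Ellis, S. P. (2004). Instability of statistical factor analysis. *Proc. Amer. Math. Soc.* 132.

Ellis, S. P. (2013). *Singularity of Data Analytic Operations*. arXiv:1307.7624.

Fadell, E. and Husseini, S. (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.

Hamilton, J. D., Waggoner, D. F. and Zha, T. (2007). Normalization in econometrics. *Econometric Reviews* 26.

Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40.

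Kempf, G. and Laksov, D. (1974). The determinantal formula of Schubert calculus. *Acta Math.* 132.

Kocherlakota, R. R. (1995). Integral homology of real flag manifolds and loop spaces of symmetric spaces. *Adv. Math.* 110.

Munkres, J. R. (1966). *Elementary Differential Topology*. Princeton University Press.

Ponce, A. C. (2004). A new approach to Sobolev spaces and connections to Γ-convergence. *Calc. Var. PDE* 19.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Sverdlov, Y., Friedman, B., Hordan, S. and Dym, N. (2026). When and how to canonize: a generalization perspective. arXiv:2605.11008.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61.

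van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* 58. arXiv:2005.06869.

## 10 Appendix

### 10.1 Counterexample: the convention $R=I_q$ is not optimal

Suppose the $\lambda_i$ are distinct. Completed by any rule for signs, the convention $R=I_q$ reads
$$s(\Sigma_g)=U_g\Lambda^{1/2}\operatorname{diag}(f_1(g),\dots,f_q(g)),$$
where $f_i=\pm1$ depends only on $U_g$ and is odd in $u_i$. Comparing columns gives
$$D_s(h)\ge\tfrac12(2-\|h-I_p\|)_+^2\sum_i\lambda_i\omega_{f_i}(h).$$
Lemmas 7.3, 7.4(a) and 7.6(a), with Fatou's lemma, yield
$$\liminf\sqrt n\,\mathsf B_n(s)\ge\frac{2\sqrt2}{\pi}\gamma_m\sum_i\lambda_i\sqrt{v_i}.$$
We have $\lambda_i\sqrt{v_i}\ge\lambda_q\sqrt{v_q}$ and $v_i\le v_q$. Jensen's inequality gives $\gamma_m\ge\sqrt{2m/\pi}$. By Theorem 5.3, the right side is therefore at least $\sqrt{2q/\pi}\,\mathsf K$, which exceeds $\mathsf K$ for every $q\ge2$.

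### 10.2 Proofs of auxiliary lemmas

**Proof of Lemma 7.1.** Write $c=c(J)$ and $\nu=\dim F-c$. Let $\widetilde F$ consist of the tuples $(x,L_1,\dots,L_r)$ in which the $L_a\subset E_{j_a}$ are mutually orthogonal lines. Choosing the lines in order exhibits $\pi:\widetilde F\to F$ as a tower of projective bundles. Its fibre has dimension $\sum_a(j_a-a)=rq-c$.

A map $b$ defines a section $\zeta_b=(b(x)^T|_{L_a})_a$ of the bundle $\bigoplus_a\operatorname{Hom}(L_a,\mathbb R^q)$, which has rank $rq$. At a zero, choose unit vectors $y_a\in L_a$. Every $W\in C_{\Sigma_x}$ then satisfies
$$\|W-b(x)\|^2\ge\sum_a|W^Ty_a|^2\ge\sum_a\lambda_{j_a}.$$
It suffices to show that $\zeta_b$ vanishes somewhere over $N$.

First take a constant matrix $B$ of rank $q$, and let $K=\ker B^T$. At a zero of $\zeta_B$, all $y_a$ lie in $K$. Rotating $y_a$ towards a unit vector $u\in K^\perp$ fixes the other lines and changes $B^Ty_a$ with derivative $B^Tu$. So $\zeta_B$ is transversal, and its zero set $\mathcal Z$ is a closed manifold of dimension $\nu$. Its image is
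$$\Omega=\pi(\mathcal Z)=\{x:\dim(K\cap E_{j_a})\ge a\text{ for all }a\}.$$

Let $\Omega^\circ$ be the relatively open subset on which all these inequalities are equalities. It is nonempty: since $r\le m$, we may take each $u_{j_a}$ in $K$ and the other $u_i$, $i\le q$, in $K^\perp$. Over $\Omega^\circ$ the flag determines the lines, so $\pi|_{\mathcal Z}$ is a homeomorphism there.

Both $\Omega$ and $\Omega^\circ$ are unions of Schubert cells for a reference flag containing $K$. Thus $\Omega$ is a subcomplex of dimension $\nu$, and the cycle $\pi_*[\mathcal Z]$ has coefficient one on a $\nu$-cell of $\Omega^\circ$. By Theorem 4.1, $\pi_*[\mathcal Z]\ne0$ in $H_\nu(F)$.

Now suppose $\zeta_b$ has no zero over $N$. Extend $b$ continuously to $F$. Approximate $\zeta_b$ by a smooth transversal section whose zero set $\mathcal Z'$ still misses the compact set $\pi^{-1}(N)$. Then $\pi_*[\mathcal Z]=\pi_*[\mathcal Z']$ comes from $H_\nu(F\setminus N)$. This group is zero, because $F\setminus N$ deformation retracts onto a complex of dimension $\nu-1$. We have a contradiction. ∎

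**Proof of Lemma 7.2.** Cover $N$ by countably many submanifolds of dimension at most $c-1$, each carrying a smooth ordered eigenbasis and hence a flag $(E_j)$. Fix one of them and an admissible $J$ with $\lambda(J)\ge t$. Consider the tuples $(\Sigma,L_1,\dots,L_r,B)$ with $B\in\mathbb R^{p\times q}$ and orthogonal lines $L_a\subset E_{j_a}\cap\ker B^T$. They form a manifold of dimension at most
$$(c-1)+(rq-c(J))+(p-r)q<pq.$$
We can therefore fix a matrix $B$ of rank $q$ that occurs in no such tuple, for any of the submanifolds and any such $J$.

For $\Sigma\in N$, take one of these flags and set
$$K=E_q\cap\ker B^T,\qquad J_\Sigma=\{j:K\cap E_j\ne K\cap E_{j-1}\}.$$
Since $\dim K\le m$, the set $J_\Sigma=\{j_1<\dots<j_r\}$ is empty or admissible. The space $K$ has an orthonormal basis with $y_a\in E_{j_a}\setminus E_{j_a-1}$. The choice of $B$ thus forces $\lambda(J_\Sigma)<t$.

Let $A=\Sigma-\sigma^2I_p$, and let $\Pi$ be the projector onto its range $E_q$. For $\tau,\epsilon>0$ put
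$$Y=\Pi e^{\tau A}B,\qquad b=A^{1/2}Y(Y^TY+\epsilon I_q)^{-1/2},\qquad \psi_{\tau,\epsilon}=\epsilon\operatorname{tr}\big[A(YY^T+\epsilon I_p)^{-1}\big].$$
All three are continuous in $\Sigma$. Take a singular value decomposition $Y=\sum_{i\le q}\eta_i\alpha_i\beta_i^T$ in which $(\alpha_i)$ is an orthonormal basis of $E_q$. Then $A^{1/2}\sum\alpha_i\beta_i^T\in C_\Sigma$. Using $(1-u)^2\le1-u^2$ on $[0,1]$, we get
$$\operatorname{dist}(b,C_\Sigma)^2\le\sum_i\Big(1-\frac{\eta_i}{\sqrt{\eta_i^2+\epsilon}}\Big)^2\alpha_i^TA\alpha_i\le\psi_{\tau,\epsilon}.$$

As $\epsilon\downarrow0$, the right side decreases to $\psi_\tau=\operatorname{tr}(AP_\tau)$, where $P_\tau$ projects onto $E_q\cap\ker Y^T=e^{-\tau A}K$. Differentiating this projector gives
$$\frac{d\psi_\tau}{d\tau}=-2\|(I_p-P_\tau)AP_\tau\|^2\le0.$$
As $\tau\to\infty$, the vector $e^{\tau\lambda_{j_a}}e^{-\tau A}y_a$ tends to the component of $y_a$ in the eigenspace of $\lambda_{j_a}$. These limits are independent, since their last nonzero coordinates in the eigenbasis occupy distinct positions. Hence $\psi_\tau\downarrow\lambda(J_\Sigma)<t$.

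The sets $\{\psi_\tau<t\}=\bigcup_\epsilon\{\psi_{\tau,\epsilon}<t\}$ are open, increase with $\tau$, and cover $N$. By compactness we can choose first $\tau$ and then $\epsilon$ so that $\psi_{\tau,\epsilon}<t$ on all of $N$. ∎

**Proof of Lemma 7.3.** Draw $\Sigma$ from $\mu$, then the data, then $\Sigma'$ from the posterior. Given the data, $\Sigma$ and $\Sigma'$ are independent and identically distributed. Thus
$$\mathsf B_n(s)=\tfrac12\mathbb E\|s(\Sigma)-s(\Sigma')\|^2,\qquad \mathbb E\|\Sigma-\Sigma'\|^2\le2\,\mathbb E\|S_n-\Sigma\|^2=O(1/n).$$
By equivariance, $(\Sigma,\Sigma')$ has the law of $(\Sigma_g,g\Sigma_0'g^T)$. Here $\Sigma_0'$ is a posterior draw for data from $\Sigma_0$, and $g$ is an independent Haar matrix.

Restrict the chart of Section 4.2 to a small ball. Let $Z_n$ be $\sqrt n$ times the coordinate of $\Sigma_0'$, and let $Z_n=0$ if $\Sigma_0'$ is outside the chart. The latter event has probability $O(1/n)$. This proves the formula and the moment bound.

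In the chart the model is smooth with Fisher information $I_d$ at $0$, and the prior has a positive continuous density. The statistic $S_n$ provides uniformly consistent tests. By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the conditional law of $Z_n$ is within total variation $o_{\mathbb P}(1)$ of $\mathcal N(T_n,I_d)$, where $T_n\to\mathcal N(0,I_d)$ in law. The mixture densities converge pointwise to that of $\mathcal N(0,2I_d)$, and Scheffé's lemma completes the proof. ∎

**Proof of Lemma 7.4.** (a) Fix $t>0$ and let $j_n=\lfloor t\sqrt n\rfloor$. By subadditivity,
$$j_n\,\omega_{f_n}(h_n(z_n))\ge\omega_{f_n}\big(h_n(z_n)^{j_n}\big)\to\omega_f(e^{tX(z)}).$$
Divide by $t$ and take the supremum.

(b) Let $H_+=\ker\chi$ and $\mathcal U(r)=\{e^{X(z)}h_0:|z|\le r,\ h_0\in H_+\}$. For small $r$, Haar measure on $\mathcal U(r)$ is $dz\,dh_0$ times a positive continuous function of $z$. Also $\omega_{f_n}(hh_0)=\omega_{f_n}(h)$ for $h_0\in H_+$.

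By Markov's inequality and the convergence of $Z_n$ in total variation, there is $L$ such that, for large $n$, the set
$$\mathcal A_n=\{a\in\mathcal U(n^{-1/2}):\omega_{f_n}(a)\le Ln^{-1/2}\}$$
fills at least three quarters of $\mathcal U(n^{-1/2})$.

Suppose $\|h-I_p\|\le\delta n^{-1/2}$. Then both $\mathcal A_n$ and $h\mathcal A_n$ lie in $\mathcal U((1+\kappa\delta)n^{-1/2})$. For small fixed $\delta$, this set has less than $3/2$ times the measure of $\mathcal U(n^{-1/2})$. So $\mathcal A_n$ and $h\mathcal A_n$ intersect, and $\omega_{f_n}(h)\le2Ln^{-1/2}$.

Splitting a one-parameter subgroup into such steps gives
$$\omega_{f_n}(h)\le\kappa\big(\|h-I_p\|+n^{-1/2}\big)$$
near the identity, for large $n$. Each $\omega_{f_n}$ is continuous, so $\sup_n\omega_{f_n}(h)\to0$ as $h\to I_p$. By the Kolmogorov–Riesz criterion, a subsequence converges in $L^1$ and almost everywhere. Its set of convergence is invariant under right multiplication by $H$. Extending the limit off this set by any fixed orientation gives an orientation. ∎

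**Proof of Lemma 7.5.** Let $A$ and $\Pi$ be as in the proof of Lemma 7.2, and let $P$ project onto the eigenspace of $A$ for $\lambda_q$. Fix $e\in\mathbb R^p$ and $B\in\mathbb R^{p\times q}$.

If $P$ has rank one, let $y$ be a unit vector in its range and put $\eta_1=1$. Otherwise put $y=Pe/|Pe|$ and $\eta_1=\min(1,|Pe|)$. Let $Y=(\Pi-yy^T)B$. Let $\eta_2$ be the minimum of $1$ and the $(q-1)$st singular value of $Y$, with $\eta_2=1$ when $q=1$. Put $\eta=\eta_1\eta_2$.

We can choose $e$ and $B$ so that
$$\int\eta^{-3/2}\,d\mu<\infty.\tag{10.1}$$
To see this, take them independent and standard Gaussian. When $P$ has rank at least two, $|Pe|$ is a chi variable with at least two degrees of freedom, so $\mathbb E\eta_1^{-3/2}<\infty$. Given $e$, the nonzero singular values of $Y$ are those of a $(q-1)\times q$ Gaussian matrix. Their inverse squares sum to $\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from row $i$ to the span of the other rows. Each $\delta_i$ is a chi variable with two degrees of freedom, so $\mathbb E[\eta_2^{-3/2}\mid e]\le\kappa$. These bounds do not depend on $\Sigma$, and Fubini's theorem gives (10.1).

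Where $\eta>0$, let $T$ be the partial isometry in the polar decomposition of $Y$. Let $\beta$ be a unit vector spanning its kernel, and define
$$W_\pm=A^{1/2}(T\pm y\beta^T).$$
Both matrices lie in $C_\Sigma$. They differ by the reflection $I_q-2\beta\beta^T$, and $\|W_+-W_-\|=2\sqrt{\lambda_q}$. Let $s(\Sigma_g)$ be the one for which $\det(U_g^TW)$ has sign $f(g)$. This is well defined because $f$ is an orientation. Extend $s$ by any normalization on the null set $\{\eta=0\}$.

We next bound the movement of the unordered pair $\{W_+,W_-\}$. Primes refer to a second point $\Sigma'$ with $\eta(\Sigma')>0$. On $\mathcal Q$ the matrices $P$, $\Pi$ and $A^{1/2}$ are polynomials in $\Sigma$. Hence
$$\|yy^T-y'y'^T\|+\|Y-Y'\|\le\kappa\|\Sigma-\Sigma'\|/\eta_1.$$
We also have $\|T-T'\|\le\kappa\|Y-Y'\|/\eta_2$. This is trivial if $\|Y-Y'\|>\eta_2/2$. Otherwise $T$ and $T'$ both arise by applying $u\mapsto\min(1,2u/\eta_2)$ to singular values, an operation that is $(2/\eta_2)$-Lipschitz in Frobenius norm. Since $\beta\beta^T=I_q-T^TT$, the two pairs are within Hausdorff distance $\kappa\|\Sigma-\Sigma'\|/\eta(\Sigma)$.

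Put $\epsilon=\|h-I_p\|/\eta(\Sigma_g)$. For almost every $g$, some $W\in\{W_\pm(\Sigma_g)\}$ is therefore within $\kappa\epsilon$ of $s(\Sigma_{gh})$. The determinants of $U_g^TW$ and $U_{gh}^Ts(\Sigma_{gh})$ both have modulus $\sqrt{\det\Lambda}$, so they agree when $\epsilon$ is below a fixed constant. In that case $f(gh)=f(g)$ implies $W=s(\Sigma_g)$. As $s$ is bounded, in all cases
$$\|s(\Sigma_{gh})-s(\Sigma_g)\|\le2\sqrt{\lambda_q}\,\mathbf 1_{f(gh)\ne f(g)}+\kappa\min(1,\epsilon).$$
Take $L^2(dg)$ norms, and use $\min(1,\epsilon)^2\le\epsilon^{3/2}$ with (10.1). ∎

**Proof of Lemma 7.6.** (a) Let $\phi(g)=\int\varphi(a)f(ag)\,da$, where $\varphi$ is a smooth probability density on $G$. Then $\phi$ is smooth, has the stated symmetries of $f$, and satisfies $\omega_\phi\le\omega_f$.

With the other columns of $U_g$ fixed, $u_i$ is uniform on a sphere $S^m$. Let $\nabla_i$ be the gradient on this sphere. For the derivatives $\partial_{ij}$ of $z\mapsto\phi(ge^{X(z)})$ at $0$, the definition of perimeter and Minkowski's inequality give
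$$\operatorname{Per}(f)\ge\int\Big(\sum(\partial_{ij}\phi)^2\Big)^{1/2}\ge\int\Big(\sum_{i\in S}v_i|\nabla_i\phi|^2\Big)^{1/2}\ge\Big(\sum_{i\in S}v_i\Big(\int|\nabla_i\phi|\Big)^2\Big)^{1/2}.$$

On a great circle, an odd function has total variation at least $4\max|\phi|$. The mean of $|\phi'|$ on the circle is thus at least $2/\pi$ times the mean of $|\phi|$. A coordinate of a uniform unit vector in $\mathbb R^m$ has mean modulus $\sqrt{2/\pi}/\gamma_m$. Averaging over great circles therefore gives
$$\int|\nabla_i\phi|\ge\sqrt{2/\pi}\,\gamma_m\int|\phi|.$$
Let $\varphi$ concentrate at the identity. Then $\int|\phi|\to1$, which proves (a).

(b) Let $\phi_\xi(g)$ be the linear combination of minors. It satisfies $\phi_\xi(gh)=\chi(h)\phi_\xi(g)$ for $h\in H$. Its zero set is $H$-invariant and almost surely null, and on that set we use any fixed orientation.

By the Cauchy–Binet formula, $\phi_\xi(g)$ and $\phi_\xi(gh)$ are standard Gaussians with correlation $\det(U_g^TU_{gh})$. For $h=h_n(z)$ this correlation is
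$$1-\frac1{2n}\sum_{i\le q<j}v_iz_{ij}^2+o(1/n).$$
Two standard Gaussians with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi$. Hence
$$\sqrt n\,\mathbb E_\xi\,\omega_{f_\xi}(h_n(z))\to\frac2\pi\Big(\sum_{i\le q<j}v_iz_{ij}^2\Big)^{1/2}.$$
By Lemma 7.4(a) and Fatou's lemma, the right side bounds $\mathbb E_\xi V_{f_\xi}(z)$. Averaging over $z=Z$ and applying Jensen's inequality gives
$$\mathbb E\operatorname{Per}(f_\xi)\le\sqrt{\frac{2m}{\pi}\sum_{i\le q}v_i}.\qquad∎$$
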